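# Permissionless Funding of Public Goods with Hindsight: Order-Optimal Regret in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

***Abstract*—A funding pool must decide which public goods to finance. Knowledge of their value is spread among strategic participants, and anyone can open any number of accounts. We show that one unbiased evaluation of the funded outcome suffices to approach first-best welfare, and we determine the order of the remaining loss. We assume at most $K$ risk-neutral, non-colluding experts who can post the required deposits, with $K$ known. The social value is a sum of one bounded share per expert, and each expert knows her share or has an independent unbiased estimate of it. Regret is the welfare lost relative to the first-best decision plus the pool's net payments to accounts. For every valuation class on a finite decision set, with factorization norm $\gamma$, we give a protocol that uses neither identities nor a prior. Its regret is at most $4\gamma\sqrt K$ in every Bayes–Nash equilibrium, whatever sealed messages additional Byzantine accounts send. Conversely, for every class, all large $K$ and suitable costs, there is an environment with Byzantine accounts in which every equilibrium of every voluntary protocol has regret $\Omega(\gamma\sqrt K)$, with a universal constant. For $d$ concave projects sharing a budget $B$, with individual marginal values of order $1/K$, the optimal regret for large $K$ is $\Theta(B\min\{1,\sqrt{d/K}\})$. Without hindsight it is $\Theta(B)$.**

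***Index Terms*—Public goods, Sybil attack, expert advice, incomplete information, factorization norm.**

## I. Introduction

Blockchain communities finance shared software and knowledge from common pools. Quadratic Funding (QF) [2] allocates such a pool efficiently in an ideal model, but it relies on verified identities and complete information. It also makes no use of how the funded projects turn out.

Li et al. [1] proposed to use that hindsight. In their protocol, experts recommend funding levels, an oracle evaluates the funded project, and reputations are updated from prediction errors. Their stated objective is social welfare, and one of their motives is resistance to Sybil attacks. Three problems remain between their theorems and these aims.

1) *Welfare.* Their regret compares prediction error with that of the best expert, or the best ranking of experts. When knowledge is dispersed, every individual expert may be far from the efficient decision.
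2) *Incentives.* An expert may benefit from a project, and may misreport or stay silent.
3) *Identity.* Their experts must be verified at registration, so the protocol still depends on an identity system.

The main contribution of this work is a protocol that addresses all three problems, together with a matching lower bound. We assume that the social value splits into bounded shares, each known or independently estimated by one of at most $K$ rational experts. The experts are risk neutral, act unilaterally and can post deposits. The protocol knows $K$ and receives one unbiased evaluation of the outcome it funds. We compare it with the first-best decision and also charge it for its net payments.

Under these assumptions, the optimal regret for worst-case costs and large $K$ is
$$\Theta\big(\gamma\sqrt K\big),$$
where $\gamma$ is the $\gamma_2$ factorization norm of the class of possible valuations. The constants are universal. For a fixed class, total value can grow linearly in $K$, so the regret per expert vanishes.

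The upper bound holds in the worst equilibrium, with no prior and any number of Byzantine accounts. It also shows that attackers pay for the misallocation they cause beyond this level. The lower bound holds in the best equilibrium, even if the protocol knows the prior and may use unbounded payments. It uses Byzantine accounts that imitate real experts.

Section II reviews earlier work, and Section III gives the model and the protocol. Section IV proves the general bounds. Section V applies them to grant rounds with concave projects.

## II. Background and Related Work

### A. Quadratic Funding and Sybil Attacks

QF attains the first-best under complete information [2]. Freitas and Maldonado [3] show that under incomplete information it does so only in knife-edge cases. False identities sharply restrict what a mechanism can implement [4], [5]. Even with identities, voluntary payments cannot finance efficient provision in large populations with independent values [6]. As in [1], our projects are paid for by a pool.

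### B. Expert Advice and Decision Markets

Incentive-compatible online learning competes with the best single forecaster [7]. Decision markets elicit forecasts for all alternatives by randomizing the decision and weighting scores by inverse probabilities [8]. We use this device. Boutilier [9] studies experts with a stake in the decision. Lambert et al. [10] give Sybil-proof wagering mechanisms for forecasts that do not affect the outcome. Mezzetti [11] obtains efficiency from reports made after the outcome, with a fixed set of agents.

The closest welfare guarantee we know is due to Monroe and Waggoner [12], who combine a forecasting stage with quadratic transfers. For two alternatives they obtain a price of anarchy of $1-O(\rho^{-2/5})$, where $\rho$ is the ratio of optimal welfare to the largest individual value. Their agents have fixed identities and commonly known preferences. We allow any finite decision set, private information and unrestricted accounts. The models are not nested: they evaluate only an external effect, whereas we follow [1] and evaluate the total value.

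### C. Techniques

Our payment is a Cournot payoff minus a flat fee. Information aggregation in large Cournot markets goes back to Palfrey [13], and fees have been used to bound a market maker's loss [14]. Bounding all equilibria through one deviation follows the smoothness method [15] and the local deviations of Brooks and Du [16]. The lower bound uses virtual values [17] and the dual form of the $\gamma_2$ norm [18]. That norm also characterizes the error of linear queries under non-interactive local privacy [19]. To our knowledge, its role in public goods funding is new.

## III. Model

### A. Funding Problem

Let $X$ be a finite set of decisions, containing the decision $0$ to fund nothing. A decision can be a funding level for one project or an allocation among many. Its cost $c(x)$ is known, and $c(0)=0$.

The *valuation class* $\mathcal V\subset\mathbb R^X$ is compact and convex. It contains the zero function and some nonzero function, and $v(0)=0$ for all $v\in\mathcal V$. Its *factorization norm* $\gamma$ is the least number for which there are Euclidean vectors with
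$$v(x)=\langle a_v,b_x\rangle,\qquad \|a_v\|\le1,\qquad \|b_x\|\le\gamma\qquad(v\in\mathcal V,\ x\in X).\tag{1}$$
By projecting the $a_v$, we may assume that the $b_x$ span the space. Then $v\mapsto a_v$ is linear, and the dimension $h$ is at most $|X|$. The minimum is attained by compactness.

### B. Participants

An *environment* is a joint distribution of the following objects.

- A set $I\subseteq\{1,\dots,K\}$ of rational *experts* is present. Expert $i$ has a *share* $v_i\in\mathcal V$, a *private benefit* $w_i\in\mathcal V$ and a signal. The social value is $V=\sum_{i\in I}v_i$.
- Her signal determines an estimate $\hat v_i\in\mathcal V$. Given $I$ and all the shares, the estimates are independent and $\mathbb E\hat v_i=v_i$. All other correlations, and all other contents of the signals, are arbitrary.
- Any number of *Byzantine accounts* also take part. Their messages may be correlated with everything above. They cannot foresee the protocol's coins or react to a change in an expert's sealed message.

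Two cases motivate this model. In QF, each citizen knows her own valuation, so $\hat v_i=v_i=w_i$. In a committee of $K$ forecasters, $v_i=V/K$ and $K\hat v_i$ is a noisy forecast of the whole value. The second case is a bounded version of the simulation model in [1].

A protocol exchanges messages with accounts and chooses a decision $x$. It then observes a bounded evaluation $Y$ and makes a positive or negative payment to each account. Whatever messages were sent, the mean of $Y$ given the environment's draw and the play so far is $V(x)$.

Participation is voluntary: an expert may stay out, in which case she looks absent and is paid zero. She may also open any finite number of accounts. She maximizes the expectation of $w_i(x)$ plus the payments to her accounts. *Equilibrium* means Bayes–Nash equilibrium. Payments and numbers of accounts are assumed integrable throughout.

### C. Regret

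The *misallocation* is
$$\mathrm{Mis}=\mathbb E\max_{x'}\,(V-c)(x')-\mathbb E\,(V-c)(x).$$
Let $\mathrm{Pay}$ be the expected net payment from the pool to all accounts. For a weight $\lambda\in(0,1]$ on these payments, define
$$\mathrm{Reg}_\lambda=\mathrm{Mis}+\lambda\,\mathrm{Pay}.\tag{2}$$
With $\lambda=1$, this is the shortfall in the objective of [1], value minus spending, when spending includes the price of advice.

### D. Protocol Outline

We measure money in units that make $\gamma=1$, and set
$$\eta=\frac1{3\sqrt K},\qquad \beta=\frac\eta\lambda,\qquad \varepsilon=\frac{\sqrt K}{2K+2\max_x|c(x)|}.$$
For a distribution $\pi$ on $X$, let $b_\pi$ and $c_\pi$ be the means of $b_x$ and $c(x)$. Fix decisions $x_1,\dots,x_h$ whose vectors form a basis, and let $b_1^*,\dots,b_h^*$ be the dual basis.

---
**Algorithm 1** Permissionless Investment Protocol

1. All accounts simultaneously submit sealed reports, one report $r\in\mathcal V$ per account.
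2. Let $Q$ be the sum of the vectors $a_r$ over all accounts. Let $R$ be the projection of $Q$ onto the ball of radius $K$ about the origin.
3. Choose $\pi_R$ to maximize $\langle R,b_\pi\rangle-c_\pi-\|b_\pi\|^2/(2\eta)$.
4. With probability $1-\varepsilon$, fund $x\sim\pi_R$ and set $\tilde D=0$.
5. Otherwise, draw $l$ uniformly from $\{1,\dots,h\}$, fund $x_l$, observe $Y$, and set $\tilde D=\frac h\varepsilon\,(Y-\langle R,b_{x_l}\rangle)\,b_l^*$.
6. Pay $\beta(\langle a_r,\tilde D\rangle-2)$ to each account with report $r$.

---

Each account pays a flat fee and bets that the aggregate is too low in the direction of its report. Because $Y$ and $R$ are bounded, its liability is bounded in advance and can be collected as a deposit. The protocol does not try to prevent multiple accounts. Its analysis relies on the experts' freedom to open one more.

## IV. Theoretical Analysis

We prove the lower bound first, then the matching upper bound, and then extend the latter to a changing population.

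### A. Lower bound for the static setting

**Theorem 1.** *For every valuation class $\mathcal V$ there is $K_0$ with the following property. For each $K\ge K_0$ there are a cost function and an imitation environment, as defined below, in which every equilibrium of every protocol satisfies*
$$\mathrm{Reg}_\lambda\ge2^{-33}\gamma\sqrt K\qquad\text{for all }\lambda\in(0,1].$$
*The protocol may know the environment and may communicate in several stages.*

We have not optimized the constant.

**Imitation environments.** Fix $u_1,\dots,u_k\in\mathcal V$. Each name $i\in\{1,\dots,K\}$ independently draws a label $z_i=(j_i,\tau_i)$. The index $j_i$ is uniform on $\{1,\dots,k\}$. Independently, $\tau_i$ is *out*, *low* or *high*, with probabilities $\frac14,\frac12,\frac14$.

Each low name also receives a sign $\sigma_i$. Given all the labels, the signs are uniform and *pairwise* independent. Their joint law is otherwise free. Table I gives each name a role and a weight $\omega_i$.

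TABLE I. ROLES IN AN IMITATION ENVIRONMENT

| Label and sign | Weight $\omega_i$ | Role |
|---|---|---|
| out | $0$ | absent |
| low, $-1$ | $0$ | Byzantine imitator |
| low, $+1$ | $1/2$ | expert |
| high | $1$ | expert |

An expert observes her own label and has $v_i=\hat v_i=w_i=\omega_iu_{j_i}$. An imitator follows the strategy of the expert with the same name and label. In equilibrium, each expert best responds to the other names, including the imitators.

The evaluation is generated as follows. Draw a uniformly random name $i$. The realized value function $\tilde V$ equals $Ku_{j_i}$ with probability $\omega_i$ and is zero otherwise. Its mean is $V$, and we set $Y=\tilde V(x)$. The proof even allows all of $\tilde V$ to be revealed after the decision.

Write $\mu=\mathbb EV=\frac{3K}{8k}\sum_ju_j$. On (out, low, high), define
$$\bar\omega=(0,\tfrac14,1),\qquad \psi=(-\tfrac32,\tfrac14,1),\qquad \phi=\bar\omega+\lambda\psi.$$
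Here $\bar\omega$ is the mean weight given the label. We have $\mathbb E\bar\omega=3/8$, $\mathbb E\psi=0$ and $|\phi|\le2$. Therefore
$$S=\sum_{i=1}^K\big(\phi(\tau_i)u_{j_i}-\mu/K\big)$$
is a sum of independent functions with mean zero.

**Lemma 1.** *In every equilibrium of an imitation environment,*
$$\mathrm{Reg}_\lambda\ge\mathbb E\max_x(V-c)(x)-\mathbb E\max_x(\mu+S-c)(x).\tag{3}$$
*If no evaluation is available, (3) holds for any conditionally uniform signs, without pairwise independence.*

*Proof.* Fix a name $i$ and condition on $j_i=j$. For a label $\tau$ and a weight $\omega\in[0,1]$, consider the following experiment. The other names draw independent labels and follow the equilibrium plans for those labels. Name $i$ follows the plan for $(j,\tau)$, doing nothing if $\tau$ is out. The function $\tilde V$ is drawn with weight $\omega$ for $i$ and weight $\bar\omega(\tau_l)$ for each $l\ne i$.

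Let $p(\tau,\omega)$ be the expected payment to $i$, and let $q_\tau=\mathbb Eu_j(x)$. The latter does not depend on $\omega$, because the decision precedes the evaluation.

This experiment gives the true law of play, conditional on the label and sign of $i$, when she has weight $\omega$ and uses that plan. Indeed, the other labels are independent of her label and sign. The other signs affect play only through the law of $\tilde V$, which is affine in the weights. By pairwise independence, the mean of $\omega_l$ given all labels and her sign is $\bar\omega(\tau_l)$. If there is no evaluation, the other signs do not affect play at all.

The law of the experiment is affine in $\omega$, so
$$p(\mathrm{low},0)+p(\mathrm{low},1)=2p(\mathrm{low},\tfrac12).$$
A low expert can stay out, and a high expert can use the low plan. Hence
$$p(\mathrm{low},\tfrac12)+\tfrac12q_{\rm low}\ge\tfrac12q_{\rm out},\qquad p(\mathrm{high},1)+q_{\rm high}\ge p(\mathrm{low},1)+q_{\rm low}.$$
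The four rows of Table I are equally likely. The expected payment to name $i$ is therefore
$$\begin{aligned}
\tfrac14\big[p(\mathrm{low},0)+p(\mathrm{low},\tfrac12)+p(\mathrm{high},1)\big]
&\ge\tfrac14\big[3p(\mathrm{low},\tfrac12)+q_{\rm low}-q_{\rm high}\big]\\
&\ge\tfrac38q_{\rm out}-\tfrac18q_{\rm low}-\tfrac14q_{\rm high}\\
&=-\mathbb E\big[\psi(\tau_i)u_j(x)\mid j_i=j\big].
\end{aligned}$$
Given the labels, $x$ is independent of the signs, so $\mathbb EV(x)=\mathbb E\sum_i\bar\omega(\tau_i)u_{j_i}(x)$. Averaging over $j$ and summing over $i$ gives
$$\mathbb E(V-c)(x)-\lambda\,\mathrm{Pay}\le\mathbb E(\mu+S-c)(x),$$
which implies (3). □

The last term of (3) does not depend on the joint law of the signs. We can therefore choose that law to make the first term large. Let $\kappa=2^{-45}$.

**Lemma 2.** *Suppose that $u_1,\dots,u_k$ have factorization norm at most $g>0$. Let $\zeta\in[-Z,Z]^k$ be a random vector with mean zero and identity covariance such that*
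$$\mathbb E\max_x\sum_j\zeta_ju_j(x)\ge g\sqrt k/8.\tag{4}$$
*Let $K\ge16kZ^2/\kappa$ and $\Delta=2^{-9}g\sqrt{K/\kappa}$. Suppose that the cost satisfies*
$$\max_x(f+\mu-c)(x)=\big(\max_xf(x)-\Delta\big)_+\quad\text{for all }f\in\mathrm{span}\{u_j\}.\tag{5}$$
*Then there is an imitation environment in which every equilibrium of every protocol has $\mathrm{Reg}_\lambda\ge2^{-33}g\sqrt K$.*

*Proof.* Let $m$ be the largest even integer not exceeding $K/(4k)$. Since $Z\ge1$, we have $m\ge K/(8k)$ and $m-1\ge Z^2/\kappa$. Thus
$$\delta_j=\zeta_j\sqrt{\frac{1-\kappa}{\kappa(m-1)}}\in[-1,1].$$

For each index $j$ held by at least $m$ low names, select the first $m$ of them. All unselected low names get independent uniform signs. Draw $\zeta$ and an event $F$ of probability $\kappa$, independently of each other and of the labels.

- On $F$, the selected signs are independent given $\zeta$, and those with index $j$ have mean $\delta_j$.
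- Off $F$, each selected group independently receives a uniformly random assignment with exactly $m/2$ plus signs.

Every sign has mean zero. Signs in different groups are uncorrelated, because $\mathbb E\zeta_j\zeta_{j'}=0$. Two signs in the same group have correlation
$$\kappa\,\mathbb E\delta_j^2-\frac{1-\kappa}{m-1}=0.$$
Uniform uncorrelated signs are pairwise independent, so this is an imitation environment.

The number of low names with index $j$ is binomial with mean $K/(2k)\ge\max\{2m,8\}$. By Chebyshev's inequality, group $j$ is selected with probability $p_0\ge1/2$, and $p_0$ does not depend on $j$. A low name has weight $(1+\sigma_i)/4$. Hence
$$\mathbb E[V-\mu\mid F,\zeta]=\frac{p_0m}4\sum_j\delta_ju_j=\alpha\sum_j\zeta_ju_j,\qquad \alpha\ge\frac1{32}\sqrt{\frac K{k\kappa}}.$$
Jensen's inequality and (4) give $\mathbb E[\max_x(V-\mu)(x)\mid F]\ge2\Delta$. By (5),
$$\mathbb E\max_x(V-c)(x)\ge\kappa\Delta.\tag{6}$$

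In the factorization of the $u_j$, the function $S$ corresponds to a sum of $K$ independent mean-zero vectors $\xi_i$, each of norm at most $3$. Expanding the fourth power gives
$$\mathbb E\Big\|\sum_i\xi_i\Big\|^4\le81\big(K+3K(K-1)\big)\le243K^2.$$
We have $0\le\max_xS(x)\le g\|\sum_i\xi_i\|$, and $(s-\Delta)_+\le s^4/\Delta^3$ for $s\ge0$. So (5) gives
$$\mathbb E\max_x(\mu+S-c)(x)\le\frac{243g^4K^2}{\Delta^3}=243\cdot2^{36}\kappa^2\Delta\le\frac{\kappa\Delta}2.\tag{7}$$
By (3), (6) and (7), the regret is at least $\kappa\Delta/2\ge2^{-33}g\sqrt K$. □

We use the following published duality. The trace norm $\|\cdot\|_{\rm tr}$ is the sum of the singular values.

**Lemma 3** ([18])**.** *The factorization norm of a finite real matrix $M$ is the maximum of $\|(\sqrt{p_jq_x}\,M_{jx})_{j,x}\|_{\rm tr}$ over probability vectors $p$ and $q$.*

*Proof of Theorem 1.* Some finite subset of $\mathcal V$ has factorization norm greater than $\gamma/2$. To see this, consider for each $v$ the families $(b_x)$ in $\mathbb R^{|X|}$, with norms at most $\gamma/2$, that represent $v$ by a vector of norm at most one. These sets are compact and have empty intersection. Finitely many of them therefore have empty intersection.

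Apply Lemma 3 to this subset and approximate $p$ by a rational vector. Repeating rows then makes $p$ uniform without changing the nonzero singular values. We obtain $u_1,\dots,u_k\in\mathcal V$ and $q$ such that the matrix $N_{jx}=\sqrt{q_x/k}\,u_j(x)$ has trace norm at least $\gamma/2$. Choose a matrix $O$ of operator norm at most one with $\sum_{j,x}O_{jx}N_{jx}=\|N\|_{\rm tr}$.

Draw $x^\circ\sim q$ and an independent uniform sign $s$. Put $\zeta_j^0=sO_{jx^\circ}/\sqrt{q_{x^\circ}}$. This vector has mean zero and covariance $\Sigma\preceq OO^\top\preceq\mathrm{Id}$. Let
$$\zeta=\zeta^0+(\mathrm{Id}-\Sigma)^{1/2}\chi,$$
where $\chi$ is an independent uniform vector in $\{-1,1\}^k$. Then $\zeta$ is bounded and has mean zero and identity covariance.

Taking the decision $x^\circ$ when $s=1$, and the decision $0$ otherwise, shows that
$$\mathbb E\max_x\sum_j\zeta_ju_j(x)\ge\tfrac12\sqrt k\,\|N\|_{\rm tr}\ge\gamma\sqrt k/4.$$
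Thus (4) holds with $g=\gamma$. The cost $c(x)=\mu(x)+\Delta$ for $x\ne0$ satisfies (5). Lemma 2 completes the proof. □

### B. Upper bound for the static setting

Let $\mathrm{Loss}$ be the expected net amount that the Byzantine accounts pay to the pool.

**Theorem 2.** *For every cost function, every environment of Section III and every equilibrium of Algorithm 1,*
$$\mathrm{Reg}_\lambda\le4\gamma\sqrt K,\qquad \mathrm{Pay}\le\frac{3\gamma\sqrt K}{2\lambda},\qquad \mathrm{Mis}\le4\gamma\sqrt K+\lambda\,\mathrm{Loss}.$$

The second bound limits the expected drain on the pool. The third says that each further unit of misallocation costs the attackers at least $1/\lambda$.

Take $\gamma=1$. Fix a draw of the environment and all the reports. Let $n$ be the total number of accounts, and let $n_i$ be the number held by expert $i$. Put
$$A=\sum_{i\in I}a_{v_i},\qquad \hat A=\sum_{i\in I}a_{\hat v_i},\qquad D=A-R.$$
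Then $\|A\|\le K$ and $\mathbb E\tilde D=\sum_l\langle D,b_{x_l}\rangle b_l^*=D$. Let $M$ and $P$ be the misallocation and the total payment, averaged only over the protocol's coins and the evaluation.

**Lemma 4.** *The map $R\mapsto b_{\pi_R}$ is $\eta$-Lipschitz, and*
$$M\le\frac1{2\eta}+\frac\eta2\|D\|^2+\sqrt K.\tag{8}$$

*Proof.* Write $y=b_{\pi_R}$. Optimality in Step 3 gives
$$\langle R-y/\eta,\ b_\pi-y\rangle\le c_\pi-c_{\pi_R}\qquad\text{for every }\pi.\tag{9}$$
Let $y'=b_{\pi_{R'}}$. Adding (9) for $R$ and for $R'$, each tested at the other's maximizer, gives $\|y-y'\|^2\le\eta\langle R-R',y-y'\rangle$. This proves the Lipschitz bound.

Let $b$ be the vector of a first-best decision. By (9), the welfare lost by $\pi_R$ is at most
$$\langle D,b-y\rangle+\frac{\langle y,b-y\rangle}\eta=\langle D,b-y\rangle+\frac{\|b\|^2-\|y\|^2-\|b-y\|^2}{2\eta}\le\frac\eta2\|D\|^2+\frac1{2\eta}.$$
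Since $|V|\le K$, Step 5 adds at most $\varepsilon(2K+2\max|c|)=\sqrt K$. □

Let $G_i$ be the utility that expert $i$ would gain by keeping her accounts and opening one more with report $\hat v_i$.

**Lemma 5.** *For all reports, in equilibrium or not,*
$$P+\frac\beta2\|D\|^2+\beta n\le\sum_{i\in I}G_i+4\beta K+\frac\beta2\|A-\hat A\|^2.\tag{10}$$

*Proof.* Projection is nonexpansive, so the extra account moves $R$ by at most one. This has three effects on expert $i$.

- The new account earns at least $\beta(\langle a_{\hat v_i},D\rangle-3)$.
- Each of her old accounts loses at most $\beta$.
- Her private benefit falls by at most $\eta\le\beta$, by Lemma 4 and $\|a_{w_i}\|\le1$.

Hence $G_i\ge\beta(\langle a_{\hat v_i},D\rangle-n_i-4)$. Summing gives
$$\beta\langle\hat A,D\rangle\le\sum_{i\in I}G_i+\beta n+4\beta K.\tag{11}$$

The total payment, including that to Byzantine accounts, is $P=\beta(\langle Q,D\rangle-2n)$. Since $A$ lies in the ball onto which $Q$ is projected, $\langle Q-R,A-R\rangle\le0$. Therefore
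$$\begin{aligned}
\langle Q,D\rangle\le\langle R,D\rangle&=\langle\hat A,D\rangle+\langle A-\hat A,D\rangle-\|D\|^2\\
&\le\langle\hat A,D\rangle+\tfrac12\|A-\hat A\|^2-\tfrac12\|D\|^2.
\end{aligned}$$
Combining this with (11) proves (10). □

*Proof of Theorem 2.* The deviation defining $G_i$ uses only the expert's own information. In equilibrium, therefore, $\mathbb E\sum_{i\in I}G_i\le0$.

Given $I$ and the shares, the vectors $a_{\hat v_i}$ are independent, have means $a_{v_i}$ and have norms at most one. Thus $\mathbb E\|A-\hat A\|^2\le K$, and (10) gives
$$\mathrm{Pay}+\frac\beta2\,\mathbb E\|D\|^2+\beta\,\mathbb En\le\frac92\beta K=\frac{3\sqrt K}{2\lambda}.\tag{12}$$
This proves the bound on payments. Multiply (12) by $\lambda$ and combine it with the expectation of (8). The terms in $D$ cancel, leaving
$$\mathrm{Reg}_\lambda\le\tfrac32\sqrt K+\tfrac32\sqrt K+\sqrt K=4\sqrt K.$$

Finally, staying out would change the private benefit of expert $i$ by at most $\eta n_i$. Her expected equilibrium payment is therefore at least $-\beta\,\mathbb En_i$. It follows that $\mathrm{Pay}\ge-\beta\,\mathbb En-\mathrm{Loss}$. Substituting into (12) gives
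$$\tfrac\eta2\,\mathbb E\|D\|^2\le\tfrac32\sqrt K+\lambda\,\mathrm{Loss},$$
and (8) gives the bound on misallocation. □

The number of accounts is unlimited, so existence of equilibria needs an argument. Call an environment *finite* if the shares, benefits, signals and Byzantine messages have a fixed joint distribution with finite support.

**Lemma 6.** *Algorithm 1 has an equilibrium in every finite environment and in every imitation environment.*

*Proof.* First allow each expert at most $J$ accounts, and treat each of her positive-probability signals as a separate player. Action sets are compact, and payoffs are continuous by Lemma 4. A finite-player game with these properties has a mixed equilibrium [20].

Let $Q_i$ be the sum of the report vectors of expert $i$. Her gain over staying out is at most
$$\beta(\langle Q_i,D\rangle-n_i).\tag{13}$$
We have $\langle Q,D\rangle\le\langle R,A-R\rangle\le K^2$ and $\|D\|\le2K$. So if $Q'$ is the sum over all but $n'$ of the accounts,
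$$\langle Q',D\rangle\le K^2+2Kn'.\tag{14}$$

In equilibrium, (13) has nonnegative expectation. Sum over the experts and apply (14), with $n'$ the number of Byzantine accounts. This bounds $\mathbb En$ independently of $J$. There are finitely many signals, so the expected number of accounts given any signal is also bounded independently of $J$.

Now apply (14) to one expert's accounts after an arbitrary deviation. By (13), opening more than a fixed number of accounts is worse than staying out. For large $J$, the cap can therefore be removed.

In an imitation environment, take the players to be the names paired with their low or high labels, weighted by the label probabilities. By the proof of Lemma 1, each player's payoff has the same form as above, with $A$ replaced by $\mathbb E[A\mid z]+e_i$. Here $e_i=a_{u_{j_i}}/4$ for a low label and $e_i=0$ for a high label. Since $\|e_i\|\le1/4$, the same argument applies with $D=\mathbb E[A\mid z]-R$ and with $3n_i/4$ in place of $n_i$ in (13). □

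For a given funding problem, consider the protocols that have equilibria in the environments of Lemma 6. Define the *optimal regret* as the infimum, over these protocols, of the worst regret over environments and equilibria.

**Corollary 1.** *For every valuation class and all sufficiently large $K$, the supremum of the optimal regret over cost functions lies between $2^{-33}\gamma\sqrt K$ and $4\gamma\sqrt K$.*

### C. Analysis for the dynamic setting

Run Algorithm 1 for $T$ rounds. Experts may leave and join arbitrarily, with at most $K$ present in each round. Shares and Byzantine messages may depend on the past. We require the assumptions of Section III to hold in each round conditionally on the past.

Let $\mathcal G$ be the expectation of $\sum_iG_i$, summed over rounds. This is the experts' total regret against the single rule "open one more account and report my estimate."

**Corollary 2.** *Under any behavior, the cumulative regret is at most $4\gamma\sqrt K\,T+\lambda\mathcal G$.*

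*Proof.* Lemmas 4 and 5 hold for all reports. Combine them as in Theorem 2, keep the terms $G_i$, and sum over rounds. □

This bound requires no equilibrium, and it does not depend on the number of substitutions.

## V. Performance Evaluation

We now evaluate the protocol analytically on grant rounds, where the cost of a decision is the money spent.

### A. Environment Setup

There are $d$ projects and a budget of $B$ coins. Let
$$X=\Big\{x\in\mathbb Z_{\ge0}^d:\sum_lx_l\le B\Big\},\qquad c(x)=\sum_lx_l.$$
A valuation is a sum of $d$ concave functions, one per project. Each function vanishes at zero and has increments in $[0,L/K]$, where $L\ge6$ is a constant. One coin thus produces at most $L$ units of social value. The case $d=1$ is the funding problem of [1], with bounded returns and discrete money.

### B. Optimal Regret

**Theorem 3.** *For all $d,B\ge1$, all $\lambda\in(0,1]$ and all $K$ above a universal constant, the optimal regret of a grant round is*
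$$\Theta\big(B\min\{1,\sqrt{d/K}\}\big),$$
*with constants depending only on $L$. For every $K$, Algorithm 1 has regret at most $4LB\sqrt{d/K}$ in every equilibrium.*

*Proof.* Represent a valuation by its $dB$ increments, and a decision by the indicator of the increments it buys. These vectors have norms at most $L\sqrt{dB}/K$ and $\sqrt B$. Hence $\gamma\le LB\sqrt d/K$, and Theorem 2 applies. Funding nothing and paying nothing has regret at most $LB$. This proves the upper bound.

For the lower bound, assume $K\ge32/\kappa$. Let $k\ge2$ be the largest power of two not exceeding $\min\{d+1,\kappa K/16\}$. Take a $k\times k$ Hadamard matrix $H$ with columns numbered $0,\dots,k-1$, where column $0$ is all ones. Define
$$u_j(x)=\theta\sum_{l=1}^{k-1}\frac{1+H_{jl}}2\,x_l,\qquad \frac1\theta=\frac{3K}{16}+2^{-9}\sqrt{\frac{kK}\kappa}.$$
Then $5/K\le\theta\le6/K$, so $u_j\in\mathcal V$. The coefficient vectors have norm at most $\theta\sqrt k$, and $\|x\|_2\le B$. We may therefore take $g=\theta B\sqrt k$ in Lemma 2.

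Let $\zeta$ be a uniformly random column of $H$ times an independent uniform sign. It has mean zero and identity covariance, and $Z=1$. With probability at least $1/4$ it equals some column $l\ge1$. In that case $\sum_j\zeta_ju_j(Be_l)=\theta Bk/2$, where $e_l$ is the $l$th unit vector. The maximum in (4) is always nonnegative, so (4) holds.

The choice of $\theta$ gives $(c-\mu)(Be_l)=\Delta$ for $1\le l<k$. The other projects have no value. Every function in (5) is linear, so its maximum is attained at $0$ or at some $Be_l$. This proves (5).

Lemma 2 now gives regret at least $2^{-33}\theta B\sqrt{kK}$. Since $k\ge\frac12\min\{d,\kappa K/16\}$, this is $\Omega(B\min\{1,\sqrt{d/K}\})$. □

The dependence on $d$ disappears when interests are sparse. For the convex hull of the valuations that involve at most $s$ projects, the same factorization gives regret at most $4LB\sqrt{s/K}$.

### C. Performance Comparison

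The next result shows that hindsight is necessary. It covers QF and every other protocol that relies only on messages.

**Theorem 4.** *In a grant round without an evaluation, there is an environment with Byzantine imitators in which every equilibrium of every protocol has $\mathrm{Reg}_\lambda\ge B/6-6B/\sqrt K$.*

*Proof.* Take $k=1$ and $u_1(x)=8x_1/(3K)$, so that $\mu(x)=x_1$. Give all low names the same uniform sign. When that sign is positive, the conditional mean of $(V-c)(Be_1)$ is
$$\frac K2\cdot\frac14\cdot\frac{8B}{3K}=\frac B3.$$
Expected first-best welfare is therefore at least $B/6$. Since $|\phi|\le2$,
$$\mathbb E\max_x(\mu+S-c)(x)\le\mathbb E|S(Be_1)|\le\frac{16B}{3\sqrt K}.$$
The last statement of Lemma 1 completes the proof. □

Following a single expert can also lose a constant fraction of the budget, even with honest experts. Let $d=1$, and let $V(x)$ be $x/2$ or $3x/2$ with equal probability, independently across rounds. Give each of $K$ experts an independent unbiased forecast equal to either $0$ or $2x$. Each forecast points the wrong way with probability $1/4$.

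A protocol that selects one expert from past performance and adopts her recommendation, as in [1], then misallocates at least $B/8$ per round. Algorithm 1 has regret $O(B/\sqrt K)$ in this environment, with strategic experts.

### D. A Self-Dealing Project Owner

Let $d=1$, and suppose that the project's owner can keep the money she receives. Her benefit is too large to lie in $\mathcal V$, so we count her accounts as the Byzantine ones. If she prefers her strategy to staying out, then $\mathrm{Loss}\le B$. With $\lambda=K^{-1/4}$, Theorem 2 bounds misallocation and net payments separately by $O(BK^{-1/4})$, however many accounts she opens.

## VI. Conclusion

When social value consists of bounded shares known or independently estimated by rational experts, one unbiased evaluation allows a funding protocol to dispense with identities and priors. For large populations and worst-case costs, the optimal regret against the first-best is $\Theta(\gamma\sqrt K)$ for every valuation class. Grant rounds have the same rate under their natural costs.

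These results have limits. The deposits in Algorithm 1 can be large relative to an expert's own value. Its guarantee does not cover large cartels of experts or a corrupted evaluator. The lower bound has a very small constant and a large threshold on $K$, and its imitators need not maximize profit. We leave open the optimal regret with limited collateral and with several independent evaluations.
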